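# INSTABILITY OF MEDIAN AND NEAR-MEDIAN PYRAMID TRANSFORMS OF DEGREE FOUR AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Yu [*SIAM J. Numer. Anal.*, 42 (2004), pp. 997–1017] built dyadic pyramid transforms on the polynomial interpolation of continuous M-estimators and left their stability open. We show that in every even degree of at least four, the median transform has no uniformly continuous inverse on bounded signals. There are smooth periodic signals, bounded by 1 and a fixed distance apart, whose coefficients are arbitrarily close even when the largest differences are summed over all levels. For the Huber estimator with a small threshold $\lambda$, that sum can be made as small as $\exp(-c/\sqrt\lambda)$. These bounds apply to every method of reconstruction. For the usual level-by-level reconstruction in the same degrees, we also show that an error in one coefficient can grow exponentially with the number of levels. This holds for every even kernel sufficiently near the absolute value, including smoothed medians with a small parameter.

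**Key words.** median, M-estimator, nonlinear pyramid transforms, subdivision, stability, lower bounds

**AMS subject classifications.** 65T60, 65D05, 41A05, 62G35

## 1. Introduction.

The pyramid transform of Donoho and Yu [5] describes a signal by its medians on coarse intervals and by the errors made in predicting finer medians through polynomial interpolation. Goodman and Yu [6] proved that this interpolation is well posed in every degree. Pang and Yu [10] extended their theorem to continuous M-estimators and obtained a dyadic transform for each convex kernel and each even degree $2L$. Since coefficients are quantized or thresholded in applications, they raised the stability of these transforms as an open problem [10, section 5].

The customary requirement [1, 7] is that the distance between two signals be at most a constant times the sum, over all levels, of the largest difference between their coefficients. Harizanov and Oswald [7] gave a general criterion for this property and derived stability results for median interpolation by quadratics, whose smoothness had been studied in [5, 9]. We know of no earlier result that decides stability in degree four or higher.

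We prove two negative results for all $L\ge2$. The first, Theorem 3.2, concerns the reconstruction algorithm of [10]. For all even kernels near the absolute value, an error in one coefficient can grow exponentially from level to level. The smoothed medians of [10] make each interpolation step a diffeomorphism, but they do not prevent this growth.

The first result leaves room for a better algorithm. A pyramid transform is redundant, so a perturbed array usually belongs to no signal, and a decoder might exploit the inconsistency. Our main result, Theorem 5.3, rules this out for the median: two actual signals, bounded by 1 and a fixed distance apart, can have arbitrarily close transforms. Thus no modulus of continuity holds on the unit ball, whatever the decoder. For the Huber estimator with a small threshold $\lambda$, every stability constant on the unit ball is at least $c\exp(c/\sqrt\lambda)$.

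The main difficulty is that the difference between two medians on an interval must be a value taken by the difference between the signals on that interval. A growing error may violate this constraint. We repair the violations by creating slightly smaller errors at finer levels, and then repair those in turn. The use of successively finer oscillations to remove a defect is in the spirit of Nash [8].

## 2. Pyramid transforms and their prediction rule.

Throughout, $L\ge2$ is fixed and $\|\cdot\|$ is a supremum norm, taken over $[0,2L+1]$ for polynomials. A *kernel* is an even convex function $\rho$ with $\rho(0)=0$ and unique minimizer 0. We write $\psi$ for the mean of its one-sided derivatives. The M-estimator of a continuous function $f$ on a compact interval $I$ is
$$m(f;I)=m(f;I,\rho):=\arg\min_t\int_I\rho(f(x)-t)\,dx .$$
The *Huber kernel* $H_\lambda$ has $\psi(t)=\max(-1,\min(1,t/\lambda))$. The kernel $H_0:=|\cdot|$ gives the median.

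We use the following results of [10, Theorems 2.2, 2.3, and 3.1, Corollary 2.4, and (3.1)].

* The estimator exists, is unique, is monotone in $f$, and commutes with adding constants. In particular it is nonexpansive.
* If $m(f;I)=m(g;I)$, then $f=g$ at an interior point of $I$.
* A polynomial $p$ satisfies $\int_I\psi(p-m(p;I))=0$.
* With $I_i:=[i,i+1]$, the map $p\mapsto(m(p;I_i))_{i=0}^{2L}$ is a homeomorphism from the polynomials of degree at most $2L$ onto $\mathbb R^{2L+1}$.

By convexity, $\int_I\psi(f-t)\ge0$ implies $m(f;I)\ge t$, and likewise with both inequalities reversed.

For $y\in\mathbb R^{2L+1}$, let $p_y$ be the polynomial with $m(p_y;I_i)=y_i$. Let $I_-$ and $I_+$ be the left and right halves of $I_L$, and put $s_\pm(y):=m(p_y;I_\pm)$. These functions are continuous and odd, and they commute with adding constants. The prediction operator is
$$(Sy)_{2k}:=s_-(y_{k-L},\dots,y_{k+L}),\qquad (Sy)_{2k+1}:=s_+(y_{k-L},\dots,y_{k+L}).$$
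We call $2L+1$ consecutive entries of a sequence a *stencil*.

The *cells* of level $j\ge0$ are the intervals $I_{j,k}:=2^{-j}[k,k+1]$. Put
$$m_j(f):=(m(f;I_{j,k}))_k,\qquad d_{j+1}(f):=m_{j+1}(f)-Sm_j(f).$$
The transform of $f$ is $(m_0,d_1,d_2,\dots)$, and the reconstruction of [10] is the recursion $m_{j+1}=Sm_j+d_{j+1}$. We compare transforms by
$$\operatorname{dist}_\rho(f,g):=\|m_0(f)-m_0(g)\|+\sum_{j\ge1}\|d_j(f)-d_j(g)\|.$$

### 2.1. Kernels near the absolute value.

For $0<\theta<1$, let $\mathcal K(\theta)$ be the class of kernels for which, after multiplication by a positive constant, $\psi=\psi_0+\psi_1$, where

* $\psi_0$ is nondecreasing and equals $\operatorname{sgn}t$ for $|t|>\theta$, and
* $\psi_1$ is $\theta$-Lipschitz with $\psi_1(0)=0$.

We always use this normalization. The classes shrink as $\theta$ decreases.

If $\psi$ is concave on $(0,\infty)$ and $\psi'_+(\theta)\le\theta\psi(\theta)$, then $\rho\in\mathcal K(\theta)$, as one sees by truncating $\psi/\psi(\theta)$ at $\pm1$. Hence $\mathcal K(\theta)$ contains $H_\lambda$ for $\lambda\le\theta$, the smoothed median kernel $\sqrt{t^2+\varepsilon^2}-\varepsilon$ for $\varepsilon\le\theta^2$, and $|t|^p$ for $1\le p\le1+\theta^2$.

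LEMMA 2.1. *There is $C=C(L)$ such that $\|p_y\|\le C\|y\|$ for all kernels and all $y$.*

*Proof.* We adapt the coercivity argument of [10]. If the claim fails, rescaling gives kernels $\rho_n$ and polynomials $p_n\to p$ with $\|p\|=1$ and $m(p_n;I_i,\rho_n)\to0$ for every $i$. Some $I_i$ has no zero of $p$ in its interior; say $p>0$ there. Choose $b>0$ with $p>2b$ on at least half of $I_i$.

For large $n$, the polynomial $P_n:=p_n-m(p_n;I_i,\rho_n)$ exceeds $b$ on that set, exceeds $-b$ on $I_i$, and is negative on less than half of $I_i$. Thus $\int_{I_i}\psi(P_n)>0$ for the kernel $\rho_n$, a contradiction. □

LEMMA 2.2. *Let $\rho_n\in\mathcal K(\theta_n)$ with $\theta_n\to0$, and let $p_n\to p$ be polynomials of degree at most $2L$.*

(a) *We have $m(p_n;I,\rho_n)\to\operatorname{med}(p|I)$. If $y^n\to y$, the $\rho_n$-interpolants of $y^n$ converge to the median interpolant of $y$.*

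(b) *Suppose that $p$ is not constant, and put $Z:=\{x\in I:p(x)=\operatorname{med}(p|I)\}$. Let $q_n=p_n+t_nr_n$, where $0<t_n\to0$ and $r_n\to r$ are polynomials of degree at most $2L$. Then every limit point $\mu$ of*
$$\big(m(q_n;I,\rho_n)-m(p_n;I,\rho_n)\big)/t_n$$
*equals $r(\xi)$ for some $\xi\in\operatorname{conv}Z$.*

(c) *If in addition $Z\subset\operatorname{int}I$ and $p'\ne0$ on $Z$, then $\mu$ is the mean of $r$ over $Z$ with weights proportional to $1/|p'|$.*

*Proof.* The first claim in (a) is clear for constant $p$. Otherwise, bounded convergence shows that every limit point $t$ of the estimators satisfies $\int_I\operatorname{sgn}(p-t)=0$. The second claim follows from the first, Lemma 2.1, and uniqueness of the median interpolant.

For (b), pass to a subsequence along which the quotients tend to $\mu$. Subtract from $p_n,q_n,p$ their respective estimators to obtain $P_n,Q_n,P$. Then $(Q_n-P_n)/t_n\to r-\mu$. Off a countable set, the function $\psi_0$ belonging to $\rho_n$ equals $\int\operatorname{sgn}(\cdot-s)\,d\nu_n(s)$ for a probability measure $\nu_n$ on $[-\theta_n,\theta_n]$. Since $\psi_1$ is $\theta_n$-Lipschitz,
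$$\int_I\big(\psi_0(Q_n)-\psi_0(P_n)\big)=o(t_n).\tag{2.1}$$

Suppose that $r-\mu\ge2b>0$ on $Z$. For large $n$, we have $Q_n\ge P_n+bt_n$ on a fixed neighborhood of $Z$. Off that neighborhood, $\psi_0(Q_n)=\psi_0(P_n+bt_n)$. The left side of (2.1) is therefore at least
$$2\int\operatorname{meas}\{x\in I:s-bt_n<P_n(x)<s\}\,d\nu_n(s)\ \ge\ \frac{2bt_n}{\max_I|P_n'|}.$$
The last inequality holds because $P$ takes both signs on $I$. This contradicts (2.1). By symmetry, $\min_Zr\le\mu\le\max_Zr$, which gives (b).

In case (c), the functional $\Phi(Q):=\int_I\operatorname{sgn}Q$ is continuously differentiable near $P$, with
$$\Phi'(P)u=2\sum_{x\in Z}\frac{u(x)}{|p'(x)|}.$$
The left side of (2.1) equals $\int(\Phi(Q_n-s)-\Phi(P_n-s))\,d\nu_n(s)$. Dividing by $t_n$ gives $\Phi'(P)(r-\mu)=0$. □

### 2.2. Perturbation of the rule.

A statement about $(\rho,y',y'')$ holds *near* $y\in\mathbb R^{2L+1}$ if, for some *radius* $\theta>0$, it holds for all $\rho\in\mathcal K(\theta)$ and all $y',y''$ within $\theta$ of $y$.

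For $i\in\{0,\dots,2L,-,+\}$, let $Z_i$ be the set $Z$ of Lemma 2.2 for the interval $I_i$ and the median interpolant of $y$. We call $y$ *separated* if $Z_0,\dots,Z_{2L}$ are pairwise disjoint. This is an open condition, since these sets are upper semicontinuous in $y$. It holds whenever adjacent entries of $y$ are distinct.

We say that $y$ is of *midpoint type* if every $Z_i$, including $Z_\pm$, consists of the midpoint of $I_i$ alone. Let $T_\pm$ and $T$ be the linear maps obtained from $s_\pm$ and $S$ by replacing each estimator by evaluation at the midpoint. Comparison with this linear scheme goes back to [5, 9].

PROPOSITION 2.3. (a) *If $y$ is separated, there is a constant $C$ such that, near $y$,*
$$|s_\pm(y'')-s_\pm(y')|\le\|p_{y''}-p_{y'}\|\le C\|y''-y'\|.$$

(b) *If $y$ is of midpoint type and $\eta>0$, then, near $y$,*
$$|s_\pm(y'')-s_\pm(y')-T_\pm(y''-y')|\le\eta\|y''-y'\|.$$

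*Proof.* The first inequality in (a) is nonexpansiveness. If the second fails, take counterexamples with $\theta=1/n$ and $C=n$, and apply Lemma 2.2 with $t_n=\|p_{y''}-p_{y'}\|$. A subsequence yields a polynomial $r\ne0$ with a zero in each of the $2L+1$ disjoint intervals $\operatorname{conv}Z_i$. This is impossible.

For (b), argue in the same way with $t_n=\|y''-y'\|$. By (a), a limit $r$ exists along a subsequence. Lemma 2.2(b) identifies all limiting difference quotients with midpoint values of $r$, and these are related by $T_\pm$. □

## 3. Growth of errors under reconstruction.

Let $\chi:=(1,0,\dots,0)$. We say that $y$ has *gain* $G>0$ if, near $y$, the quotients
$$\frac{s_+(y'+E\chi)-s_+(y')}{E},\qquad E\ne0,$$
have one fixed sign and modulus at least $G$.

LEMMA 3.1. (a) *There are $\gamma\in(0,1]$ and $\tau\in(0,\frac12)$ such that $-\chi$ has gain $\gamma$ with radius $2\tau$.*

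(b) *There is a continuous family $z^\delta\in(0,\tau)^{2L+1}$, $0\le\delta\le\frac14$, with*
$$\tau/2=z^\delta_0=z^\delta_1<z^\delta_2<\dots<z^\delta_{2L},$$
*such that for $\delta>0$ the vector $z^\delta$ is separated and has a gain that tends to infinity as $\delta\to0$.*

*Proof.* (a) The median interpolant of $-\chi$ is the multiple $p$ of $\prod_{i=1}^{2L}(x-i-\frac12)$ with $p(\frac12)=-1$. Here $Z_i=\{i+\frac12\}$ for $0\le i\le2L$, and $Z_+$ is a compact subset of $(L+\frac12,L+1]$. By Proposition 2.3(a) and Lemma 2.2(b), every limit of the quotients, as the radius shrinks, equals $-p(\xi)$ for some $\xi\in\operatorname{conv}Z_+$. The polynomial $p$ has no zero on that interval.

(b) Fix a small $a>0$, and let $z^\delta$ consist of the medians of
$$p^\delta(x):=\frac\tau2+a\big((x-1)^2-\delta^2\big)\big((x-1)^2-(\tfrac12+\delta)^2\big).$$
This quartic is below $\tau/2$ on exactly half of each of $I_0$ and $I_1$, and it increases on $[2,\infty)$. For $\delta>0$,
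$$Z_0=\{1-\delta,\tfrac12-\delta\},\qquad Z_1=\{1+\delta,\tfrac32+\delta\}.$$
All other $Z_i$ are midpoints. This includes $Z_+$, because $L\ge2$.

Let $\mu_0,\mu_1$ be the weighted means over $Z_0,Z_1$ from Lemma 2.2(c). They give weight $\delta/(\frac12+2\delta)$ to the point farther from 1, so both tend to evaluation at 1 as $\delta\to0$.

Every limit of the quotients is $r(L+\frac34)$, where $\mu_0(r)=1$, $\mu_1(r)=0$, and $r$ is divisible by $W(x):=\prod_{i=2}^{2L}(x-i-\frac12)$. Thus
$$r(x)=\frac{(x-\xi)W(x)}{\mu_0\big((x-\xi)W\big)},\qquad \xi=\frac{\mu_1(xW)}{\mu_1(W)}\in(1,2).$$
As $\delta\to0$, we have $\xi\to1$, and the denominator in the formula for $r$ tends to zero. Hence $|r(L+\frac34)|\to\infty$. □

We keep $\gamma$ and $\tau$ fixed, and let $R$ be the least integer with $2^R\ge16(2L+1)$.

Gains can be multiplied across levels for the following reason. Call the stencil with indices $-2L-1,\dots,-1$ the *edge stencil*. If $e_k=0$ for $k\ge-2L$, then $e':=S(y+e)-Sy$ also vanishes for $k\ge-2L$, and
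$$e'_{-2L-1}=s_+(\hat y+e_{-2L-1}\chi)-s_+(\hat y),\tag{3.1}$$
where $\hat y$ is the edge stencil of $y$.

THEOREM 3.2. *Let $L\ge2$ and $\Gamma>1$. There are $\theta,c>0$ and constants $C_s$ such that the following holds for every $\rho\in\mathcal K(\theta)$ and every positive multiple $J$ of $R$. There is $f\in C_c^\infty(\mathbb R)$, with $\|f\|\le1$ and $\|f^{(s)}\|\le C_s2^{sJ}$ for all $s\in\mathbb N$, such that a change of at most $\Gamma^{-J}$ in one entry of $m_0(f)$ changes the reconstruction at level $J$ by at least $c$.*

*Proof.* Choose $\delta$ so that $z^\delta$ has gain $\Gamma^R\gamma^{1-R}$, with radius $\theta'\le\tau$. Let $\theta:=\min(\theta'/6,1/48)$.

*Step 1.* Start from the zero function. For $j=0,R,\dots,J-R$, in this order, overwrite it by $z^\delta_i$ on $I_{j,i-2L-1}$ for $0\le i\le 2L$. Then, for each $j<J$ not divisible by $R$, overwrite it by $-1$ on the left three quarters of $I_{j,-2L-1}$ and by $1$ on the left three quarters of $I_{j,-2L-2}$. Call the result $f_0$.

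The two cells just named make up $I_{j-1,-L-1}$. These parent cells do not overlap, and each misses the cells of the edge stencils of all levels greater than $j$.

To each cell $I$ of the edge stencil of a level $j<J$, assign a target interval $[a,b]$. If $R$ divides $j$, the target is the corresponding point $z_i^\delta$. Otherwise it is $\{-1\}$ for the first cell and $[0,\tau]$ for the others. We claim that
$$\frac1{|I|}\int_I\operatorname{sgn}(f_0-t)\ \ge\frac18\quad(t<a),\qquad \frac1{|I|}\int_I\operatorname{sgn}(f_0-t)\ \le-\frac18\quad(t>b).\tag{3.2}$$
This is clear for the target $\{-1\}$. In every other case, the values $1$ and $-1$ occupy equal measure in $I$, and at least a quarter of $I$ retains values in $(0,\tau)$. If $R$ divides $j$, these retained values equal $z^\delta_i$ except on at most a sixteenth of $I$, by the choice of $R$. This proves (3.2).

*Step 2.* A cell $I$ as above contains $O(J-j+1)$ jumps of $f_0$. Mollify at a sufficiently small fixed multiple of $2^{-J}$ to obtain $f$. This changes the function on at most $1/32$ of each $I$, so $f$ satisfies (3.2) with $1/16$ in place of $1/8$. It also satisfies the derivative bounds.

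Now $\operatorname{sgn}(t-2\theta)\le\psi_0(t)\le\operatorname{sgn}(t+2\theta)$, and $|\psi_1|\le3\theta\le1/16$ on $[-3,3]$. Hence $m(f;I)\in[a-3\theta,b+3\theta]$.

*Step 3.* Change $m_{0,-2L-1}$ by $E_0$. By (3.1), the reconstruction errors at index $-2L-1$ satisfy $E_{j+1}=\phi_j(E_j)$ with continuous functions $\phi_j$. For $0<|E|\le\theta'/2$, the quotient $\phi_j(E)/E$ has a fixed sign. Its modulus is at least $\Gamma^R\gamma^{1-R}$ if $R$ divides $j$, and at least $\gamma$ otherwise.

Set $E_J=c:=\gamma^{R-1}\theta'/2$, and solve backward by the intermediate value theorem. All $E_j$ can be taken in $[-\theta'/2,\theta'/2]$, and every $R$ steps reduce the modulus by a factor of at least $\Gamma^R$. Thus $|E_0|\le\Gamma^{-J}$. □

*Remark.* If $\psi$ is bounded and concave on $(0,\infty)$, then $t\psi'_+(t)\to0$, so $\rho(A\,\cdot)\in\mathcal K(\theta)$ for large $A$. By rescaling, exponential growth occurs for every fixed Huber or smoothed median kernel on signals of a sufficiently large fixed amplitude.

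COROLLARY 3.3. *Let $\rho=|\cdot|$, $L\ge2$, $s\in\mathbb N$, and $\alpha>0$. There is no constant $C$ such that, for all $f$ with $\|f\|_{C^s}\le1$, changing one coefficient by $E$ changes every level of the reconstruction by at most $C|E|^\alpha$.*

*Proof.* The median transform is homogeneous. Take $\Gamma^\alpha>2^s$ in Theorem 3.2, multiply the signal and the perturbation by a small multiple of $2^{-sJ}$, and let $J\to\infty$. □

## 4. Control of errors by patterns.

This section deals only with sequences. We prescribe the estimators of one signal so as to steer the error between it and a second signal. The signals themselves are constructed in section 5. We write $(\Delta e)_k:=e_{k+1}-e_k$.

### 4.1. The midpoint scheme.

The symbol of $T$ is of the dual pseudo-spline type studied in [4]. We include a proof of the facts that we need, using a standard Fourier estimate [3, section 7.1].

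LEMMA 4.1. (a) *There are $C$ and $q<1$ such that $\|\Delta T^ne\|\le Cq^n\|\Delta e\|$.*

(b) *Let $u$ be the unit sequence at index $-2L-1$. The step functions with values $(T^nu)_k$ on $I_{n,k}$ converge uniformly to a continuous function $\varphi$, and $\varphi(x_*)\ne0$ for some $x_*\in(-1,0)$.*

*Proof.* The mask of $T$ is symmetric, with entries $a_t$ at the offsets $t=\pm\frac12,\dots,\pm(2L+\frac12)$. Put $a(\xi):=\frac12\sum a_te^{it\xi}$. This is an odd polynomial of degree at most $4L+1$ in $\cos(\xi/2)$. Exactness on polynomials of degree $2L$ gives $a(\xi)=1+O(\xi^{2L+1})$ and $a(\xi+\pi)=O(\xi^{2L+1})$. Consequently
$$a(\xi)=\cos^{2L+1}(\xi/2)\,Q(\sin^2(\xi/2)),$$
where $Q$ is the Taylor polynomial of degree $L$ of $(1-x)^{-L-1/2}$. Its coefficients are positive, and
$$Q(1)=\binom{2L+1/2}{L}<\binom{2L+1}{L}\le4^L.$$

The scheme that maps $\Delta e$ to $\Delta T^ne$ has a symbol of modulus
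$$\left|\frac{\sin(2^{n-1}\xi)}{2^n\sin(\xi/2)}\right|^{2L}\prod_{i=0}^{n-1}Q(\sin^2(2^{i-1}\xi))\ \le\ C(1+2^n|\xi|)^{-2L+\log_2Q(1)},\qquad|\xi|\le\pi.$$
Here we used that the factors with $2^i|\xi|\le1$ have a bounded product. The exponent is negative, so the Fourier coefficients tend to zero uniformly as $n\to\infty$. Each output entry involves at most $4L+1$ of them. Some iterate is therefore a contraction on differences, which proves (a).

Uniform convergence and continuity in (b) follow from (a). The function $\varphi$ has compact support, and it is nonzero because its integer translates sum to 1. The last nonzero entry of $Tu$ has index $-2L-1$, so
$$\varphi(x)=\sum_{i\ge0}c_i\varphi(2x+i),\qquad c_0\ne0.$$
Hence the right endpoint $b$ of its support satisfies $b=b/2$, that is, $b=0$. □

### 4.2. Damping.

A *pattern* is a periodic sequence with values in $[-1,1]\setminus\{0\}$. A pattern $y'$ *follows* $y$ if, for every $k$, either

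* $y_k$ lies strictly between $y'_{2k}$ and $y'_{2k+1}$, or
* $y_k=\pm1$ and exactly one of $y'_{2k},y'_{2k+1}$ equals $y_k$.

A *chain* is a list of patterns, each following its predecessor. The pattern $\mathrm{alt}:=((-1)^k)_k$ follows every pattern. A *block* $(y_0,\dots,y_{P-1})$ with $P=2^\ell$ and $y_0=1$ defines a pattern through $y_{k+P}=-y_k$.

LEMMA 4.2. *If a block satisfies $y_{2k}\ne y_{2k+1}$ for all $k$, then a chain leads from $\mathrm{alt}$ to its pattern, and all earlier members of the chain have distinct adjacent entries.*

*Proof.* Form a block of half the length, with first entry 1 and with its other entries distinct, nonzero, and strictly between their children. Repeat until the block is $(1)$. □

Given a chain $(y^j)$, a kernel $\rho\in\mathcal K(\theta)$, and amplitudes $A_j\in[1,1+\theta]$, consider the recursion
$$e^{j+1}=S(A_jy^j+e^j)-S(A_jy^j)+\omega^{j+1}.\tag{4.1}$$
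The perturbations $\omega^j$ are zero unless specified. The amplitudes are arbitrary, and $A_j$ may depend on $e^0,\dots,e^j$. Write $e_I:=e^j_k$ for $I=I_{j,k}$, and put
$$D_j:=\|\Delta e^j\|,\qquad U_j:=\sup_k|e^{j+1}_k-e^j_{\lfloor k/2\rfloor}|.$$
Thus $D_{j+1}\le D_j+2U_j$.

Only finitely many stencils will occur, all separated. We always take $\theta$ so small that the estimates of Proposition 2.3 and the gains that we use hold with radius $(L+3)\theta$. After subtracting the central error on each stencil, these estimates apply whenever $D_j\le\theta$. In particular,
$$U_j+D_{j+1}\le CD_j\qquad\text{if }\omega^{j+1}=0\text{ and }D_j\le\theta.\tag{4.2}$$
None of the constants deteriorates when $\theta$ is decreased.

LEMMA 4.3. *There are a finite chain from $\mathrm{alt}$ to $\mathrm{alt}$, with separated stencils, and a constant $C_0$ such that the following holds for all sufficiently small $\theta$. If the chain is run repeatedly from a level $j$ with $D_j\le\theta$, then each run at least halves $D$, and $\sum_{i\ge j}U_i\le C_0D_j$. Moreover, every descendant $I'$ of $I=I_{j,k}$ satisfies*
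$$|e_{I'}-e_I|\le C_0\max_{|i-k|\le2L}|(\Delta e^j)_i|.\tag{4.3}$$

*Proof.* For $P=2^\ell\ge2$, consider the pattern $F_P(k+\frac12)$, where
$$F_P(x):=\frac{\cos(\pi x/P)}{\cos\alpha},\qquad\alpha:=\frac\pi{2P}.$$
With $\beta=\pi(k+\frac12)/P\in[\alpha,\pi-\alpha]$, an entry and its children in the pattern for $2P$ are
$$\cos\beta+\cos\beta\tan\alpha\tan(\alpha/2)\qquad\text{and}\qquad\cos\beta\pm\sin\beta\tan(\alpha/2).$$
It follows that the pattern for $2P$ follows the pattern for $P$.

For large $P$, every stencil of this pattern is of midpoint type. Indeed, $F_P$ is monotone on each unit cell. If $x_0$ is the midpoint of a cell or half cell and $x$ is another of its points, then
$$\left|\frac{F_P(x)-F_P(x_0)}{x-x_0}\right|\ge cP^{-2}.$$
On a stencil, the derivative of the midpoint interpolant $p$ differs from $F_P'$ by $O(P^{-2L-1})$. Thus $p-p(x_0)$ changes sign at $x_0$ and has no other zero in the cell or half cell.

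Fix $P$ beyond which this holds, and reach its pattern by Lemma 4.2. This multiplies $D$ by at most a fixed constant. Then use the patterns for $P,2P,\dots,2^{n-1}P$, and return to $\mathrm{alt}$. By Lemma 4.1(a) and Proposition 2.3(b), these $n$ steps multiply $D$ by at most $Cq^n+o(1)$ as $\theta\to0$. Choose $n$, and then $\theta$, so that the whole run halves $D$. Summing (4.2) gives $C_0$.

The errors on the descendants of $I_{j,k}$ depend only on $e^j_i$ for $|i-k|\le2L$. Extending these entries by a constant on each side and applying the global bound gives (4.3). □

### 4.3. Amplification.

The next result turns a perturbation of size $\zeta$ into displacements of size $\sigma$, in both directions and inside every cell. It ends with small differences, so it can be applied again.

PROPOSITION 4.4. *There are $C_1\ge1$ and a finite set $V$, depending only on $L$, such that the following holds for all sufficiently small $\theta$. Suppose that*
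$$y^j=\mathrm{alt},\qquad D_j\le\zeta,\qquad0<C_1\zeta\le\sigma\le\theta/C_1.$$
*Then the chain and the recursion* (4.1) *can be continued to a level $j'\le j+C_1\log(1/\zeta)$, using patterns with values in $V$ and separated stencils, so that*

(a) *$y^{j'}=\mathrm{alt}$ and $D_{j'}\le\zeta$;*

(b) *over these levels, $\sum\|\omega^i\|\le C_1\zeta$, $\sum U_i\le C_1\sigma$, and $D_i\le C_1\sigma$;*

(c) *every cell $I$ of level $j$ has descendants $I'$ and $I''$ of level $j'$ with $e_{I'}\ge e_I+\sigma$ and $e_{I''}\le e_I-\sigma$.*

*The construction preserves 2-periodicity in the spatial variable.*

*Proof.* The estimates below give $D_i\le C\sigma$ at each successive level. Taking $C_1$ large therefore keeps $D_i\le\theta$ throughout.

*Step 1: the patterns.* We use blocks that consist of $1,-1,\dots,1,-1$ followed by a *tail* of even length with entries in $(0,\tau)$. Positions are counted from the end of a block, so its last entry has position $-1$. The term edge stencil now refers to these positions.

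The tail $w^\delta$ has length $4L$ and ends with $z^\delta$. Its first $2L-1$ entries do not depend on $\delta$. We choose them so that, for $\delta=0$, all stencils other than the edge stencils are separated.

To do this, fill positions $k=-2L-2,\dots,-4L$ successively, each with a value different from its right neighbor. The only equal neighbors are then at positions $-2L-1$ and $-2L$. The stencil starting at $k$ is separated provided that its median interpolant differs from $\tau/2$ at the common endpoint of those two cells. This excludes at most one value of the entry at $k$. Indeed, the interpolants for two different values agree at an interior point of each of the other $2L$ cells, and hence nowhere else.

The linear tail $v^n$, $n\ge0$, has length $4L2^n$ and entry $\tau|k+\frac12|/(4L2^n)$ at position $k$. When the block length is doubled, the pattern with tail $v^{n+1}$ follows the one with tail $v^n$.

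*Step 2: connecting the patterns.* Let $w'$ be $w^0$ or $v^0$. We join $w^0$ to $w'$ through $R-1$ *connecting tails* of length $2L$.

Place $w^0$ in generation 0 and $w'$ in generation $R$. Since $2^{R-1}\ge4L$, all positions of $w'$ descend from position $-1$ of generation 1. Extend $w'$ to all descendants of that position in generation $R$. Fill in this subtree upward, with each entry strictly between its children and with the root different from the last entry of $w^0$. This is possible because the equal neighbors in $w^0$ are not siblings.

Give the sibling of the root a value on the other side of the last entry of $w^0$. Fill in the remaining descendants of positions $-L,\dots,-1$ downward, with each pair strictly enclosing its parent. Every choice is made from an open subset of $(0,\tau)$, so the chosen entries can be distinct. The last $2L$ entries of generations $1,\dots,R-1$ are the connecting tails.

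With block lengths doubling at each step, these patterns form a chain. All inequalities involving tails are strict, so we may replace $w^0$ by $w^\delta$ for small $\delta$.

*Step 3: the choice of $\delta$.* The edge stencil of a connecting pattern lies within $\tau$ of $-\chi$, so it has gain $\gamma$. The edge stencil for $w^\delta$ is $z^\delta$, with a gain $G(\delta)\to\infty$.

Suppose that at each block end the error is constant on positions $-2L,\dots,2L$, and that it differs from this constant by $\pm E_i$ at position $-2L-1$. Here $i$ is the level, and the sign alternates with the sign of the block. By (3.1) and oddness, this form persists at the next level, with the same constants.

Apply Proposition 2.3(a) to the connecting patterns and to the nonedge stencils for $w^0$. It gives $C_2\ge1$, *independent of small $\delta$*, such that
$$D_{i+1}\le C_2D_i\ \text{ at connecting levels},\qquad D_{i+1}\le C_2D_i+C(\delta)|E_i|\ \text{ at levels with tail }w^\delta.$$
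Fix a small $\delta>0$ with $G(\delta)\gamma^{R-1}\ge2C_2^R$. Along either chain of Step 2,
$$|E_{i+R}|\ge2C_2^R|E_i|,\qquad\frac{D_{i+R}}{|E_{i+R}|}\le\frac12\,\frac{D_i}{|E_i|}+C.\tag{4.4}$$

*Step 4: growth.* Follow $y^j$ by another $\mathrm{alt}$. Then use Lemma 4.2 to reach a block with tail $w^\delta$ and a fixed length of at least $8L$. Each cell of level $j$ now contains two blocks, of opposite signs.

At this level, choose $\omega$ so that the error takes the form described in Step 3, with $E=\zeta$. This requires only $\|\omega\|\le C\zeta$, and it is the only nonzero perturbation. We then have $D\le C|E|$. The constant at each block end is within $C\zeta$ of $e_I$, where $I$ is the cell of level $j$ containing the block.

Repeat the chain from $w^\delta$ to $w^\delta$ until, for the first time, it ends with
$$|E|\ge K\sigma,\qquad K:=1+4/|\varphi(x_*)|.$$
Then take the chain to $v^0$, arriving at a level $j_1$. By (4.4), the ratio $D/|E|$ stays bounded at the ends of the runs, and $|E|$ at least doubles in each run. Since $|E|\le D$, each run also increases $|E|$ by at most a fixed factor. Thus $E:=E_{j_1}$ satisfies
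$$K\sigma\le|E|\le C\sigma,\qquad\sum_{i=j}^{j_1}D_i\le C\sigma.$$

*Step 5: retaining the displacement.* Use the tails $v^0,\dots,v^{n-1}$ and then the pattern $\mathrm{alt}$. Apply Lemma 4.3 until $D\le\zeta$. We show that a fixed large $n$ gives (c).

Put the origin at a block end, take a cell of level $j_1$ as the unit of length, and let $b$ be the constant error near the origin. The errors on $[-1,1]$ at level $j_1+n$ depend only on those in
$$[-1-2L2^{-i},\,1+2L2^{-i}]$$
at level $j_1+i$. Each stencil involved either lies in the linear tail, and so is of midpoint type, or carries the constant error $b$. By Proposition 2.3(b), the errors on $[-1,1]$ at level $j_1+n$ are
$$b\pm E\,T^nu+o(|E|)\qquad(\theta\to0,\ n\text{ fixed}).$$

By Lemma 4.1, we can choose $n$, and then $\theta$, so that the error on the cell containing $x_*$ is within an arbitrarily small multiple of $|E|$ of $b\pm E\varphi(x_*)$. The neighboring differences are equally small. By (4.3), we may therefore ensure that all descendants of this cell have errors within $|E\varphi(x_*)|/2$ of $b\pm E\varphi(x_*)$.

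Both signs occur inside $I$. Since $|E\varphi(x_*)|/2\ge2\sigma$ and $|b-e_I|\le C\zeta\le\sigma$, this proves (c).

Finally, growth and damping each take $O(1+\log(\sigma/\zeta))$ levels, and all other stages take a bounded number. The bounds in (b) follow from Step 4, (4.2), and Lemma 4.3. □

## 5. Signals with nearly equal transforms.

From now on $\rho=H_\lambda$ with $0\le\lambda\le1$. We first give conditions under which two arrays can be realized by signals whose difference varies slowly. Fix $J\ge1$, and call the cells of level $J$ *leaves*.

LEMMA 5.1. *Suppose that we are given, 2-periodically, a number $h_\ell\in[-1,1]$ for each leaf $\ell$, and a number $a_I\in[-2,2]$ and a leaf $\ell(I)\subset I$ for each cell $I$ of level at most $J$. Put $a_I':=a_I+h_{\ell(I)}$. Assume that*

(i) *if $I$ is not a leaf, then $a_I$ lies strictly between the numbers assigned to its children;*

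(ii) *if $I'\subsetneq I$, then $a_{I'}-a_I$ and $a'_{I'}-a'_I$ have the same sign and modulus greater than $\lambda$;*

(iii) *the numbers $h_\ell$ on adjacent leaves differ by at most $\zeta$.*

*Then for every $\eta>0$ there are 2-periodic $f,h\in C^\infty$, with $\|f\|\le6$, $\|h\|=\max|h_\ell|$, and $\|h'\|\le4\zeta2^J$, such that*
$$|m(f;I)-a_I|\le\eta,\qquad|m(f+h;I)-a'_I|\le\eta$$
*for all cells of level at most $J$.*

*Proof.* We may assume that $\eta<1$ and that the moduli in (ii) exceed $\lambda+\eta$. We first find weights $b_I>0$ such that, for every $I$,
$$\sum_{I'\subsetneq I}b_{I'}\operatorname{sgn}(a_{I'}-a_I)=0,\qquad\sum_{I'\supsetneq I}b_{I'}\le\tfrac12\psi(\eta)b_I.\tag{5.1}$$

Work upward from the leaves. Suppose that the subtrees of the children $I_1,I_2$ of $I$ have been weighted, with $a_{I_1}<a_I<a_{I_2}$. The function
$$t\mapsto\sum_{I'\subset I_i}b_{I'}\operatorname{sgn}(a_{I'}-t)$$
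is nonincreasing and vanishes at $a_{I_i}$. Because of the term $I'=I_i$, it vanishes nowhere else. The two functions thus have opposite signs at $a_I$, and rescaling one subtree gives the first condition in (5.1). Choose $b_I$ smaller than $\psi(\eta)/(2J)$ times every weight below it. Later rescalings preserve both requirements. Finally, scale the weights so that their sum over a period is less than half the length of a leaf.

Define a step function $f_0$ as follows. For each $I$, give it the value $a_I$ on an interval of length $b_I$ in the middle half of $\ell(I)$, with these intervals disjoint. Divide the remainder of every leaf equally between the values $6$ and $-6$. Let $h=h_\ell$ on the middle half of each leaf $\ell$, with smooth monotone transitions of slope at most $4\zeta2^J$.

Consider $\int_I\psi(f_0-t)$ at $t=a_I\pm\eta$. The contributions of the values $6$ and $-6$ cancel. So do those of the intervals belonging to strict descendants of $I$, by (ii) and (5.1). The interval belonging to $I$ contributes $\mp\psi(\eta)b_I$, and those belonging to its ancestors contribute at most half as much in modulus. Hence the integral has the strict sign $\mp$.

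The function $f_0+h$ equals $a'_{I'}$ on the interval belonging to $I'$. By (ii), the same calculation applies to it at $t=a'_I\pm\eta$. These finitely many strict inequalities survive a sufficiently fine mollification of $f_0$, which gives $f$. □

For the levels beyond $J$, any Hölder bound on a single prediction step will suffice.

LEMMA 5.2. *There are $C,\alpha>0$, depending only on $L$, such that*
$$|s_\pm(y)-s_\pm(y')|\le C\|y-y'\|^\alpha$$
*for all $\lambda\in[0,1]$ and all $y,y'\in[-8,8]^{2L+1}$.*

*Proof.* The kernels $H_\lambda$ depend continuously on $\lambda$ in the uniform norm. By uniqueness of the minimizer, $m(p;I,H_\lambda)$ is continuous in $(\lambda,p)$. Lemma 2.1 and uniqueness of the interpolant then show that $s_\pm$ is continuous in $(\lambda,y)$.

The relation $m(p;I)=t$ is equivalent to $\int_I\psi(p-t)=0$. This integral is semialgebraic in $(\lambda,p,t)$, since it is computed from polynomial antiderivatives at the endpoints of $I$ and at the roots of $p-t\pm\lambda$. Thus $s_\pm$ is semialgebraic in $(\lambda,y)$. A continuous semialgebraic function on a compact semialgebraic set is Hölder continuous, by the Łojasiewicz inequality [2, Corollary 2.6.7]. □

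THEOREM 5.3. *For every $L\ge2$ there is $c>0$ with the following property. Let $0<\varepsilon<\frac12$, and let $\rho=H_\lambda$ with*
$$0\le\lambda\le c/\log^2(1/\varepsilon).$$
*Then there are 2-periodic functions $f,g\in C^\infty(\mathbb R)$ such that*
$$\|f\|\le1,\qquad\|g\|\le1,\qquad\|f-g\|\ge c,\qquad\operatorname{dist}_\rho(f,g)\le\varepsilon.$$
*In particular, for the median such functions exist for every $\varepsilon>0$.*

*Proof.* It suffices to obtain $\|f\|,\|g\|\le7$, since dividing the signals and the threshold by 7 divides all coefficients by 7.

*Step 1: the arrays.* Take $C_1$ and $V$ from Proposition 4.4. Let $v$ be the least distance between distinct points of $V\cup\{0\}$, and fix a sufficiently small $\theta\le v/4$. For a small fixed $\sigma_0>0$ and a large integer $N$, put
$$\kappa:=\frac{C_1}{C_1+1},\qquad\sigma_n:=\kappa^n\sigma_0,\qquad\zeta:=\frac{\sigma_N}{C_1},\qquad\eta:=(C_1+1)\sigma_N.$$
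Assume that $\lambda\le\theta$. Starting from $y^0=\mathrm{alt}$ and $e^0=0$, apply Proposition 4.4 successively with $\sigma=\sigma_0,\dots,\sigma_{N-1}$. Let the $n$th application run from level $j_n$ to level $j_{n+1}$. The final level $J:=j_N$ is at most $CN^2$.

For the amplitudes, take $A_0=1$ and
$$A_{j+1}:=\min\{1+\theta,\ A_j+(U_j+\lambda+3\eta)/v\}.\tag{5.2}$$
We have $\sum U_j\le C_1(C_1+1)\sigma_0$ and $J\eta\le CN^2\kappa^N$. Hence, if $\sigma_0$ is small, $N$ is large, and $\lambda N^2$ is at most a small constant, the minimum in (5.2) is always its second term. Under the same conditions $\|e^j\|\le1$ and $\eta\le\theta$.

*Step 2: each error is nearly attained on a leaf.* Let $I$ have a level between $j_n$ and $j_{n+1}$. Any of its descendants at level $j_{n+1}$ has error at least $e_I-C_1\sigma_n$. Following the upward displacements in Proposition 4.4(c), we reach a leaf in $I$ with error at least
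$$e_I-C_1\sigma_n+\sum_{i=n+1}^{N-1}\sigma_i=e_I-\eta.$$
Similarly, some leaf in $I$ has error at most $e_I+\eta$. Since $D_J\le\zeta\le\eta$, there is a leaf $\ell(I)\subset I$ with
$$|e_{\ell(I)}-e_I|\le\eta.\tag{5.3}$$
Following the upward displacements from level 0 also gives $\|e^J\|\ge\sigma_0$.

*Step 3: the signals.* Put $a_I:=A_jy^j_k$ for $I=I_{j,k}$, and put $h_\ell:=e_\ell$. We verify the hypotheses of Lemma 5.1.

Multiplication by the amplitudes preserves strict inequalities between points of $V$, because $\theta\le v/4$. The amplitudes increase strictly, so a child that repeats a parent value $\pm1$ moves strictly away from zero. This gives (i).

Let $I'\subsetneq I$ have levels $j'>j$. If their pattern values agree, then $|a_{I'}-a_I|\ge v(A_{j'}-A_j)$. If they differ, then $|a_{I'}-a_I|\ge v-2\theta$, and the same bound follows. By (5.2) and (5.3),
$$|a_{I'}-a_I|\ \ge\ |e_{I'}-e_I|+\lambda+3\eta\ >\ |h_{\ell(I')}-h_{\ell(I)}|+\lambda.$$
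This gives (ii), and (iii) holds because $D_J\le\zeta$.

Take $f,h$ from the lemma, and let $g:=f+h$. Then $\|f\|,\|g\|\le7$ and $\|f-g\|\ge\sigma_0$.

*Step 4: the coefficients up to level $J$.* For $j\le J$,
$$\|m_j(f)-A_jy^j\|\le\eta,\qquad\|m_j(g)-A_jy^j-e^j\|\le2\eta.$$
By Proposition 2.3(a) and (4.1),
$$\|d_{j+1}(g)-d_{j+1}(f)\|\le\|\omega^{j+1}\|+C\eta,\qquad j<J.$$
Also $\|m_0(g)-m_0(f)\|\le3\eta$. These levels contribute at most $C(N\zeta+J\eta)\le CN^2\kappa^N$ to $\operatorname{dist}_\rho(f,g)$.

*Step 5: the remaining coefficients.* On the cells of a stencil of level $j\ge J$, the function $h$ differs from a constant $b\in[-1,1]$ by at most $C\zeta2^{J-j}$. By nonexpansiveness, the estimators of $g-b$ and $f$ on these cells and their children differ by at most the same amount. Subtracting $b$ does not change the details. Lemma 5.2, in which we may take $\alpha\le1$, therefore gives
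$$\sum_{j\ge J}\|d_{j+1}(g)-d_{j+1}(f)\|\le C\sum_{j\ge J}(\zeta2^{J-j})^\alpha\le C\kappa^{\alpha N}.$$

Altogether, $\operatorname{dist}_\rho(f,g)\le CN^2\kappa^{\alpha N}$. Taking $N$ of order $\log(1/\varepsilon)$, with a sufficiently large constant, makes this at most $\varepsilon$. The requirement that $\lambda N^2$ be small is the hypothesis on $\lambda$. □

**Discussion.** The transform of $f$ in Theorem 5.3 is also an $\varepsilon$-accurate copy of the transform of $g$. Any decoder receiving it must err by at least $c/2$ on one of the two signals. For the median this holds at every positive precision, so the well-posedness theorem of [10] cannot be strengthened to stability of the pyramid on bounded signals in any degree $2L\ge4$. For small $\lambda>0$, the choice $\varepsilon=\exp(-\sqrt{c/\lambda})$ shows that an estimate $\|f-g\|\le M\operatorname{dist}_{H_\lambda}(f,g)$ on the unit ball requires
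$$M\ge c\exp\big(\sqrt{c/\lambda}\big).$$

The signals in Theorem 5.3 have no uniform bounds on their derivatives. On balls of $C^s$, we have proved instability only for the usual reconstruction. It also remains open whether some other decoder is stable on bounded signals for a fixed smoothed median kernel, or for a fixed Huber kernel with $\lambda>0$.

## REFERENCES

[1] S. AMAT, K. DADOURIAN, AND J. LIANDRAT, *Analysis of a class of nonlinear subdivision schemes and associated multiresolution transforms*, Adv. Comput. Math., 34 (2011), pp. 253–277; arXiv:0810.1146.

[2] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[3] I. DAUBECHIES, *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

[4] B. DONG, N. DYN, AND K. HORMANN, *Properties of dual pseudo-splines*, Appl. Comput. Harmon. Anal., 29 (2010), pp. 104–110.

[5] D.L. DONOHO AND T.P.-Y. YU, *Nonlinear pyramid transforms based on median-interpolation*, SIAM J. Math. Anal., 31 (2000), pp. 1030–1061.

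[6] T.N.T. GOODMAN AND T.P.-Y. YU, *Interpolation of medians*, Adv. Comput. Math., 11 (1999), pp. 1–10.

[7] S. HARIZANOV AND P. OSWALD, *Stability of nonlinear subdivision and multiscale transforms*, Constr. Approx., 31 (2010), pp. 359–393.

[8] J. NASH, *$C^1$ isometric imbeddings*, Ann. of Math. (2), 60 (1954), pp. 383–396.

[9] P. OSWALD, *Smoothness of nonlinear median-interpolation subdivision*, Adv. Comput. Math., 20 (2004), pp. 401–423.

[10] J.-S. PANG AND T.P.-Y. YU, *Continuous M-estimators and their interpolation by polynomials*, SIAM J. Numer. Anal., 42 (2004), pp. 997–1017.
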